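\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Single-input reduction by polynomial feedback and singular points of accessibility for nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Heymann's lemma, a controllable linear system can be made controllable from one input by a linear feedback. We ask what such a reduction does to the set of accessibility singular points of an analytic control-affine system on $\R^n$. The feedback is $u=\alpha(x)+\beta(x)v$, where $v$ is scalar, $\beta$ is prescribed, and the resulting input vector field $b$ is not identically zero. For $d\ge2$ and almost every polynomial $\alpha$ of degree at most $d$, the new singular points, apart from the common zeros of $b$ and the closed-loop drift, form a set of codimension at least $d+1$. Quadratic feedback therefore suffices to preserve generic accessibility in every dimension. If $b$ vanishes only at singular points, degree $\max(2,n-1)$ suffices to preserve the singular set exactly. Polynomial examples with constant $\beta$ show that these bounds are sharp: affine feedback can fail for every $n\ge5$, degree $n-2$ can fail to preserve the singular set for every $n\ge3$, and the codimension $d+1$ is attained for $2\le d\le n-2$.
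\end{abstract}

\section{Introduction}

A nonlinear control system may be accessible from some states and not from others. Sarafrazi, Kotta and Bartosiewicz \cite{SKB} proposed to study the states of the second kind together, as the set $S_\infty$ of singular points of accessibility. For a generically accessible polynomial system they identified $S_\infty$ with the largest invariant set of measure zero, and gave algorithms that compute it. A state in $S_\infty$ cannot leave it under any input, so it matters whether a design step enlarges this set.

One such step is the reduction of the number of inputs. Heymann's lemma \cite{heymann,hautus} says that if $(A,B)$ is controllable and $b\neq0$ lies in the image of $B$, then $(A+BK,b)$ is controllable for some matrix $K$, and hence for almost every $K$. This suggests the following question. \emph{Can a multi-input nonlinear system be reduced by feedback to a single-input system with the same set $S_\infty$, and how complicated must the feedback be?}

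Single-input reduction of nonlinear systems was considered by Tsinias and Kalouptsidis \cite{TK}. It is also known, by a theorem of Lobry \cite{lobry}, that a generic pair of smooth vector fields satisfies the accessibility rank condition everywhere; see \cite{CJT} for other generic properties of control-affine systems. These genericity theorems perturb the vector fields in arbitrary directions. In our problem the system is fixed and may be very degenerate, and the drift can be changed only along the input vector fields, by polynomials of a given degree. We know of no earlier result that bounds the degree of the feedback or the dimension of the singular set that it creates.

The depth of the Lie brackets needed to decide accessibility at all points, called the accessibility index in \cite{SKB}, is not bounded in terms of the state dimension $n$. For analytic systems it can be infinite. One might expect the degree of the feedback to grow with this index, but it does not. Fix the vector field $b\not\equiv0$ through which the remaining input acts. For analytic systems on $\R^n$ we prove the following.
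\begin{enumerate}
\item Almost every quadratic feedback preserves generic accessibility and generic strong accessibility (Theorem \ref{thm:generic}). Affine feedback may fail in every dimension $n\ge5$ (Example \ref{ex:affine}).
\item For $d\geq2$ and almost every feedback of degree at most $d$, the new singular points that are not equilibria for all values of the remaining input form a set of codimension at least $d+1$ (Theorem \ref{thm:main}). This codimension is attained for $2\le d\le n-2$ (Theorem \ref{thm:sharp}).
\item If $b$ has no zeros outside $S_\infty$, then almost every feedback of degree at most $\max(2,n-1)$ leaves $S_\infty$ unchanged (Corollary \ref{cor:heymann}). For $n\ge3$ this degree cannot be lowered, even if $b$ may be chosen as any constant combination of the input vector fields (Theorem \ref{thm:sharp}).
\end{enumerate}

The proofs start from the invariance of the singular set, which is the point of view of \cite{SKB}. As in proofs of Bertini's theorem, Sard's theorem shows that an invariant manifold present for a typical feedback must move smoothly with the feedback. Its velocity solves a linear partial differential equation whose forcing term is an arbitrary polynomial of degree at most $d$. The main step, Lemma \ref{lem:key}, shows that such an equation needs at least $d+1$ unknown functions.

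Section \ref{sec:prelim} fixes the notation. Section \ref{sec:generic} contains the main lemma and treats generic accessibility. Section \ref{sec:singular} describes the singular points of the reduced system. Section \ref{sec:poly} deals with polynomial systems and with sharpness. The facts used about semianalytic and semialgebraic sets are stated in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We consider the system
\begin{equation}\label{sys}
\Sigma:\quad \dot x=f(x)+\sum_{i=1}^m u_ig_i(x)=f(x)+G(x)u,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
where $f,g_1,\dots,g_m$ are analytic vector fields. The Lie derivative along $X$ is written $L_X$, and $\mathrm{ad}_XY=[X,Y]$. The \emph{accessibility distribution} $C$ is spanned by the Lie algebra generated by $f,g_1,\dots,g_m$. The \emph{strong accessibility distribution} $C_0$ is spanned by the ideal of this algebra generated by $g_1,\dots,g_m$. The system is accessible from $x$ if the set of states reachable from $x$ has interior points. It is strongly accessible from $x$ if this holds for the states reachable at each fixed time $t>0$.

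\begin{theorem}[\cite{SJ,nagano}]\label{thm:rank}
The system $\Sigma$ is accessible (respectively strongly accessible) from $x$ exactly when $\dim C(x)=n$ (respectively $\dim C_0(x)=n$). The maximal integral manifolds of $C$ partition $\R^n$, and $\dim C$ and $\dim C_0$ are constant on each of them.
\end{theorem}

\begin{definition}[\cite{SKB}]
The sets of \emph{singular points} of accessibility and of strong accessibility are
\[
S_\infty=\{x:\dim C(x)<n\},\qquad S^*_\infty=\{x:\dim C_0(x)<n\}.
\]
More generally, $S_\infty^{<l}=\{x:\dim C(x)<l\}$. The system is \emph{generically accessible} if $S_\infty\neq\R^n$, and \emph{generically strongly accessible} if $S_\infty^*\ne\R^n$.
\end{definition}

Each of these sets is the common zero set of a family of analytic functions. It is therefore closed, and it has measure zero unless it is all of $\R^n$.

\begin{remark}\label{rem:clock}
Suppose that $\dim C=n$ and $\dim C_0<n$ on a ball. Then the conditions $\omega(f)=1$ and $\omega(C_0)=0$ define an analytic one-form. It is constant on every element of the Lie algebra and vanishes on all brackets, so it is closed. Hence there is a function $H$ on the ball with $L_fH=1$ and $L_{g_i}H=0$ for all $i$. If the system depends analytically on parameters, $H$ can be chosen to do so too.
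\end{remark}

Throughout the paper $\beta:\R^n\to\R^m$ is a given analytic map, for instance a constant vector, and
\[
b=G\beta\quad\text{is assumed not to vanish identically.}
\]
We denote by $\F_d$ the finite-dimensional space of polynomial maps $\R^n\to\R^m$ of degree at most $d$. ``Almost every'' refers to Lebesgue measure on $\F_d$. The standard basis of $\R^m$ is $\mathbf e_1,\dots,\mathbf e_m$.

\begin{definition}
For $\alpha\in\F_d$, the \emph{reduced system} obtained from $\Sigma$ by the feedback $u=\alpha(x)+\beta(x)v$ is
\[
\Sigma_\alpha:\quad\dot x=f_\alpha(x)+v\,b(x),\qquad f_\alpha=f+G\alpha,\quad v\in\R .
\]
Its distributions and singular sets are denoted by $C^\alpha$, $C_0^\alpha$, $S_\infty^\alpha$ and $S_\infty^{*\alpha}$. We also put
\[
E_\alpha=\{x:f_\alpha(x)=b(x)=0\},\qquad N_\alpha=S^\alpha_\infty\setminus(S_\infty\cup E_\alpha).
\]
\end{definition}

By the Leibniz rule, $C^\alpha(x)\subset C(x)$ for every $x$. Also $C^\alpha(x)=0$ for $x\in E_\alpha$. Therefore
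\begin{equation}\label{decomp}
S_\infty^\alpha=S_\infty\cup E_\alpha\cup N_\alpha .
\end{equation}
The set $E_\alpha$ is given by explicit equations, and it is empty if $b$ has no zeros. Our subject is the set $N_\alpha$.

\section{Generic properties of the reduced system}\label{sec:generic}

For a linear space $V$ of functions, let $V^d$ be the span of all products of $d$ elements of $V$. In the applications, $V$ consists of the affine functions of $x$, written in other coordinates and possibly restricted to a submanifold.

\begin{lemma}\label{lem:key}
Let $O\subset\R\times\R^p$, $p\ge0$, be the product of an open interval and an open ball, with coordinates $(s,y)$. Let $\varphi:O\to\R^p$, $A:O\to\R^{c\times c}$ and $w:O\to\R^c$ be analytic, with $w\not\equiv0$. Let $V$ be a finite-dimensional space of analytic functions on $O$ that contains the constants and whose differentials span the cotangent space at every point. Let $d\ge2$, and assume that for every $q\in V^d$ there is an analytic function $\nu_q=\nu_q(y)\in\R^c$, independent of $s$, such that
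\begin{equation}\label{pde}
\frac{\partial\nu_q}{\partial y}\,\varphi=A\nu_q+q\,w\qquad\text{on }O.
\end{equation}
Then $c\ge d+1$.
\end{lemma}

\begin{proof}
Choosing the $\nu_q$ on a basis of $V^d$, we may assume that $\nu_q$ is linear in $q$. Shrinking $O$, we may assume that $w$ has no zeros. Subscripts $s$ and $y$ denote partial derivatives.

Suppose first that $\varphi\equiv0$, which includes the case $p=0$. Fix $\bar y$. If $\nu_q(\bar y)=0$, then (\ref{pde}) gives $q(\cdot,\bar y)\equiv0$. Some $a\in V$ is nonconstant on the line $y=\bar y$, so $1,a,\dots,a^d$ are linearly independent on this line. Hence the vectors $\nu_{a^i}(\bar y)$, $0\le i\le d$, are linearly independent, and $c\ge d+1$.

Now let $\varphi\not\equiv0$. After renumbering the $y_i$, shrinking $O$ and dividing (\ref{pde}) by $\varphi_1$, we may assume that $\varphi_1\equiv1$. We construct a space of functions of one variable and estimate its dimension from above and from below.

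\emph{Step 1: a reference curve.} Consider pairs $(a,\bar z)$ with $a\in V$, $\bar z=(\bar s,\bar y)\in O$, $a(\bar z)=0$ and $a_s(\bar z)\ne0$. By the implicit function theorem, each such pair determines a germ of an analytic curve $\sigma(t)=(s(t),y(t))$ through
\begin{equation}\label{zerodyn}
\dot y=\varphi(s,y),\qquad a(s,y)=0,\qquad\sigma(0)=\bar z .
\end{equation}
Let $V|_\sigma=\{e\circ\sigma:e\in V\}$, and let $j+1$ be the largest value of $\dim V|_\sigma$ over all pairs. Since $\dot y_1=1$, the curves are nonconstant, and so $j\ge1$.

Take a pair attaining the maximum, and $a_0,\dots,a_j\in V$ whose restrictions form a basis of $V|_\sigma$. After moving $\bar z$ along $\sigma$, the Wronskian of these restrictions is nonzero at $t=0$. This persists when $\bar z$ is moved slightly within $\{a=0\}$, and the restrictions remain a basis because $j$ is maximal. Under such moves $\bar y$ ranges over an open set. By (\ref{pde}), $\nu_{a^2}$ does not vanish identically on an open set. We may therefore also assume that
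\begin{equation}\label{square}
\nu_{a^2}(\bar y)\neq0 .
\end{equation}
We fix this pair and its curve $\sigma$. From now on $t$ and $\tau$ are close to $0$.

Since the Wronskian is nonzero, the orders of vanishing at $t=\tau$ of the nonzero elements of $V|_\sigma$ are exactly $0,1,\dots,j$. There is a unique $h_\tau\in\mathrm{span}\{a_0,\dots,a_j\}$, analytic in $\tau$, with
\[
h_\tau(\sigma(t))=(t-\tau)^j\big(1+O(t-\tau)\big).
\]
Let $I=\{e\in V:e\circ\sigma\equiv0\}$, and for $e\in I$ put $\lambda_e(\tau)=(e_s/a_s)(\sigma(\tau))$. These functions form a linear space $\Lambda$. Its dimension $\rho$ is positive, because $a\in I$ and $\lambda_a=1$.

\emph{Step 2: variations of the curve.} For fixed $\tau$, let $\sigma_\eps$ be the curve defined as in (\ref{zerodyn}) by the function $a-\eps h_\tau$ and the initial condition $\sigma_\eps(\tau)=\sigma(\tau)$. Put
\[
\xi_\tau(t)=(\delta s,\delta y)=\partial_\eps\sigma_\eps(t)|_{\eps=0}.
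\]
Along $\sigma$ we have
\[
a_s\,\delta s+a_y\,\delta y=h_\tau,\qquad \frac{\dd}{\dd t}\delta y=\varphi_s\,\delta s+\varphi_y\,\delta y,\qquad\delta y(\tau)=0 .
\]
It follows that $\xi_\tau(t)$ is analytic in $(t,\tau)$, and that
\begin{equation}\label{orders}
\delta y_1=0,\qquad\delta y=O\big((t-\tau)^{j+1}\big),\qquad\delta s=h_\tau/a_s+O\big((t-\tau)^{j+1}\big).
\end{equation}
We claim that
\begin{equation}\label{rankone}
\dd e\big(\xi_\tau(t)\big)=\lambda_e(\tau)\,h_\tau(\sigma(t))\qquad\text{for all }e\in I .
\end{equation}
For small $\eps$ the functions $a_i\circ\sigma_\eps$ still have nonzero Wronskian, so by the maximality of $j$ they form a basis of $V|_{\sigma_\eps}$. Thus $e\circ\sigma_\eps=\sum_i\mu_i(\eps)\,a_i\circ\sigma_\eps$, where the $\mu_i$ are analytic by Cramer's rule and $\mu_i(0)=0$. Differentiation at $\eps=0$ shows that the left side of (\ref{rankone}), as a function of $t$, lies in $V|_\sigma$. So does the right side. By (\ref{orders}), their difference vanishes at $t=\tau$ to order at least $j+1$. Hence it is zero, which proves the claim.

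Let $\mathcal J$ be the space of the germs $\tau\mapsto\theta(\xi_\tau(0))$, where $\theta$ is a covector at $\bar z$. Since $\dd y_1(\dot\sigma(0))=1$, every covector is the sum of a multiple of $\dd y_1$ and of $\dd e(\bar z)$ for some $e\in V$ with $e\circ\sigma=O(t^2)$. These functions $e$ form a space in which $I$ has codimension $j-1$. By (\ref{orders}), $\dd y_1$ contributes nothing to $\mathcal J$. By (\ref{rankone}), the elements of $I$ contribute the space $\Lambda\cdot h_\tau(\bar z)$. Therefore
\begin{equation}\label{dimJ}
\Lambda\cdot h_\tau(\bar z)\subset\mathcal J,\qquad\dim\mathcal J\le\rho+j-1 .
\end{equation}

\emph{Step 3: the upper estimate.} Let $\Phi$ be the matrix solution of $\dot\Phi=A(\sigma(t))\Phi$ with $\Phi(0)$ the identity. Let $q\in V^d$ vanish on $\sigma$. By (\ref{pde}), $\nu_q(y(t))=\Phi(t)\nu_q(\bar y)$. Write (\ref{pde}) along $\sigma_\eps$ and differentiate at $\eps=0$. For $\eta=(\partial\nu_q/\partial y)\,\delta y$ this gives
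\[
\dot\eta=A\eta+\dd A(\xi_\tau)\,\Phi\,\nu_q(\bar y)+\dd q(\xi_\tau)\,w,\qquad\eta(\tau)=0 .
\]
Choose a row vector $\ell$ with $\ell w(\bar z)\ne0$. For $\nu\in\R^c$ put
\[
\gamma(t)=\ell\,\Phi(t)^{-1}w(\sigma(t)),\qquad
\Omega_\nu(\tau)=\int_\tau^0\ell\,\Phi(t)^{-1}\,\dd A(\xi_\tau(t))\,\Phi(t)\,\nu\;\dd t .
\]
Then $\gamma(0)\neq0$, and the linear map $\nu\mapsto\Omega_\nu$ does not depend on $q$. As a function of $\tau$, the number $\ell\eta(0)$ belongs to $\mathcal J$. By variation of constants this means that
\begin{equation}\label{member}
\Omega_{\nu_q(\bar y)}(\tau)+\int_\tau^0\gamma(t)\,\dd q(\xi_\tau(t))\,\dd t\ \in\ \mathcal J .
\end{equation}
Let $\mathcal K=\mathcal J+\{\Omega_\nu:\nu\in\R^c\}$. Since $d\ge2$, we may take $q=a^2$, whose differential vanishes along $\sigma$. Then (\ref{member}) and (\ref{square}) show that $\Omega_\nu\in\mathcal J$ for some $\nu\ne0$. Together with (\ref{dimJ}) this gives
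\begin{equation}\label{upper}
\dim\mathcal K\le(\rho+j-1)+(c-1).
\end{equation}

\emph{Step 4: the lower estimate.} Take $q=er$ with $e\in I$ and $r\in V^{d-1}$. By (\ref{rankone}) and (\ref{member}), $\mathcal K$ contains the product $\lambda_eR_r$, where
\[
R_r(\tau)=\int_\tau^0\gamma(t)\,r(\sigma(t))\,h_\tau(\sigma(t))\,\dd t .
\]
If $r\circ\sigma$ has order $i$ at $0$, then $R_r$ has order exactly $i+j+1$, because $\int_\tau^0t^i(t-\tau)^j\dd t$ is a nonzero multiple of $\tau^{i+j+1}$. Products of $d-1$ elements of $V$ give every order $i=0,\dots,(d-1)j$. Moreover $\tau\mapsto h_\tau(\bar z)$ has order $j$, and its products with $\Lambda$ lie in $\mathcal K$ by (\ref{dimJ}).

We have found functions of $(d-1)j+2$ different orders whose products with $\Lambda$ lie in $\mathcal K$. The nonzero elements of $\Lambda$ have $\rho$ different orders at $0$. Orders add under multiplication, and the sum of two sets of $k$ and $k'$ integers has at least $k+k'-1$ elements. Functions of different orders are linearly independent, so
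\[
\dim\mathcal K\ge\rho+(d-1)j+1 .
\]
Comparison with (\ref{upper}) gives $c\ge(d-2)j+3\ge d+1$.
\end{proof}

The case $c=1$ of the lemma settles the question of generic accessibility.

\begin{theorem}\label{thm:generic}
Let $\Sigma$ be generically accessible (respectively generically strongly accessible), and let $d\ge2$. Then $\Sigma_\alpha$ has the same property for every $\alpha\in\F_d$ outside a proper algebraic subset.
\end{theorem}

\begin{proof}
At a fixed $x$, a determinant of $n$ iterated brackets of $f_\alpha$ and $b$ is a polynomial in $\alpha$. So the set of $\alpha$ for which the property fails is algebraic. Suppose that it is all of $\F_d$.

In the case of accessibility, regard $C^\alpha(x)$ as a distribution on $\F_d\times\R^n$. Its rank is less than $n$ everywhere and is maximal on an open dense set. Choose $(\bar\alpha,\bar x)$ in this set with $\bar x\notin S_\infty$ and $b(\bar x)\ne0$. By the Frobenius theorem there is an analytic function $H(\alpha,x)$ near this point with
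\begin{equation}\label{integral}
\dd_xH\ne0,\qquad L_bH=0,\qquad L_{f_\alpha}H=\kappa,
\end{equation}
where $\kappa=0$.

Fix $i$. For a polynomial $q$ of degree at most $d$ put $\nu_q=\partial_\eps H(\bar\alpha+\eps q\mathbf e_i,\cdot)|_{\eps=0}$. With $\bar H=H(\bar\alpha,\cdot)$, differentiation of (\ref{integral}) gives
\[
L_b\nu_q=0,\qquad L_{f_{\bar\alpha}}\nu_q=-q\,L_{g_i}\bar H .
\]
In coordinates $(s,y)$ with $b=\partial_s$, this is (\ref{pde}) with $c=1$, $A=0$ and $w=-L_{g_i}\bar H$. Here $\varphi$ is the $y$-part of $f_{\bar\alpha}$, and $V$ is the space of affine functions of $x$. By Lemma \ref{lem:key}, $L_{g_i}\bar H\equiv0$. This holds for each $i$, so $L_f\bar H=\kappa$. Thus $\dd\bar H$ annihilates $C(\bar x)$, which is a contradiction.

In the case of strong accessibility, the first part lets us choose $(\bar\alpha,\bar x)$ with $\dim C^{\bar\alpha}(\bar x)=n$, $\bar x\notin S_\infty^*$ and $b(\bar x)\ne0$. Remark \ref{rem:clock}, applied to $\Sigma_\alpha$, gives (\ref{integral}) with $\kappa=1$. The same argument yields $L_{g_i}\bar H=0$ and $L_f\bar H=1$. Then $\dd\bar H$ annihilates $C_0(\bar x)$, again a contradiction.
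\end{proof}

In contrast to the linear case, the degree $2$ cannot be replaced by $1$.

\begin{example}\label{ex:affine}
Let $n\ge5$ and consider
\[
\dot z_1=u_1,\quad\dot z_2=u_2,\quad\dot\theta=1,\quad\dot y=\phi(z):=(z_1,z_2,z_2^2,\dots,z_2^{n-4})\in\R^{n-3}.
\]
The vector fields $f$, $g_1$, $g_2$, $[g_1,f]$ and $\mathrm{ad}_{g_2}^kf$, $1\le k\le n-4$, are independent everywhere, so $S_\infty=\emptyset$. Let $\Sigma$ be this system written in the global polynomial coordinates $x=(z,\theta,y+\theta\phi(z))$. For $n=5$ it reads
\[
\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=1,\quad\dot x_4=2x_1+x_3u_1,\quad\dot x_5=2x_2+x_3u_2 .
\]
The functions $1$, $z_1$, $z_2$, $\theta$ and $y+\theta\phi(z)$ are the time derivatives of $\theta$, $y_1$, $y_2$, $\theta^2/2$ and $\theta y$. So every affine function of $x$ is the time derivative of a polynomial in $(\theta,y)$.

Let $\alpha$ be affine and $\beta$ constant. Take a row vector $\ell\ne0$ with $\ell\beta=0$, and write $\ell\alpha(x)=\frac{\dd}{\dd t}Q(\theta,y)$. Then $\ell z-Q(\theta,y)$ is a first integral of $\Sigma_\alpha$ without critical points. Hence $\Sigma_\alpha$ is not accessible from any point.

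If $f$, $g_1$ and $g_2$ are all multiplied by $1+z_1^2$, then $S_\infty$ stays empty and these first integrals are unchanged. The system is now also generically strongly accessible. Otherwise Remark \ref{rem:clock} would give a function $H(\theta,y)$ with $H_\theta+H_y\phi(z)=1/(1+z_1^2)$, and the left side is a polynomial in $z$.
\end{example}

\section{Singular points of the reduced system}\label{sec:singular}

\subsection{Singular points of accessibility}

We regard $f_\alpha$ and $b$ as vector fields on $\F_d\times\R^n$ with $\dot\alpha=0$. A subset of this space is called \emph{invariant} if it is preserved by the local flows of both fields, in both directions of time.

\begin{definition}
An \emph{invariant family of codimension $c$} is an analytic submanifold $\Z\subset\F_d\times\R^n$ of codimension $c$ such that the projection $\Z\to\F_d$ is a submersion, and $f_\alpha$ and $b$ are tangent to each fibre $Z_\alpha=\{x:(\alpha,x)\in\Z\}$.
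\end{definition}

\begin{lemma}\label{lem:sard}
Let $\mathcal Y\subset\F_d\times\R^n$ be semianalytic and invariant. Then $\mathcal Y$ is a finite union of analytic submanifolds such that, for almost every $\alpha$, each of them is an invariant family near each of its points over $\alpha$.
\end{lemma}

\begin{proof}
Let $\Z_1$ be the set of points near which $\mathcal Y$ is an analytic submanifold of dimension $\dim\mathcal Y$. The flows are local analytic diffeomorphisms that preserve $\mathcal Y$, so $\Z_1$ and $\mathcal Y\setminus\Z_1$ are invariant. By Proposition \ref{prop:an}(ii), the latter set is semianalytic and has smaller dimension. By induction, $\mathcal Y$ is a finite union of invariant analytic submanifolds $\Z_k$. The fields $f_\alpha$ and $b$ are tangent to them. By Sard's theorem, almost every $\alpha$ is a regular value of all the projections $\Z_k\to\F_d$.
\end{proof}

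\begin{lemma}\label{lem:family}
Let $d\ge2$, let $\Z$ be an invariant family of codimension $c$ with $1\le c\le d$, and let $(\bar\alpha,\bar x)\in\Z$.
\begin{enumerate}
\item[(a)] If $b(\bar x)\ne0$, then $C(\bar x)\subset T_{\bar x}Z_{\bar\alpha}$.
\item[(b)] In every case $\bar x\in S_\infty\cup E_{\bar\alpha}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose analytic coordinates $(s,y,z)$ near $\bar x$, with $z\in\R^c$, such that $b=\partial_s$ and $(s,y)$ are coordinates on $Z_{\bar\alpha}$. Near $(\bar\alpha,\bar x)$ the family is a graph $z=\zeta(\alpha,y)$. The function $\zeta$ does not depend on $s$ because $b$ is tangent to the fibres. Let superscripts denote the components of a vector field. The tangency of $f_\alpha$ means that
\[
\zeta_y\,f_\alpha^y=f_\alpha^z\qquad\text{at the points }(s,y,\zeta(\alpha,y)).
\]
Fix $i$, substitute $\alpha=\bar\alpha+\eps q\mathbf e_i$ with $\deg q\le d$, and differentiate at $\eps=0$. The function $\nu_q(y)=\partial_\eps\zeta|_{\eps=0}$ satisfies (\ref{pde}) with
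\[
\varphi=f^y_{\bar\alpha},\qquad A=\partial_zf^z_{\bar\alpha}-\zeta_y\,\partial_zf^y_{\bar\alpha},\qquad w=g_i^z-\zeta_y\,g_i^y,
\]
all evaluated on $Z_{\bar\alpha}$. Let $V$ consist of the restrictions to $Z_{\bar\alpha}$ of the affine functions of $x$. Since $c\le d$, Lemma \ref{lem:key} forces $w\equiv0$. So every $g_i$ is tangent to $Z_{\bar\alpha}$ near $\bar x$. Then so is $f=f_{\bar\alpha}-G\bar\alpha$, and so are all brackets of these fields.

(b) The condition $x\notin S_\infty\cup E_\alpha$ is open in $(\alpha,x)$. If (b) fails, we may therefore assume that this condition holds on all of $\Z$. By (a), $b$ vanishes on $\Z$, and so $f_\alpha$ has no zeros on $\Z$.

Shrink $\Z$ to a neighborhood of a point where the map $(\alpha,x)\mapsto x$ has maximal rank, so that its image is an analytic submanifold $M\subset\R^n$. Since $b$ vanishes on $M$ and $b\not\equiv0$, we have $\dim M<n$. For $(\alpha,x)\in\Z$ we have $f_\alpha(x)\in T_xZ_\alpha\subset T_xM$. If all $g_i$ were tangent to $M$, then $f$ would be tangent too, and $M$ would lie in $S_\infty$. So, after changing the point $(\bar\alpha,\bar x)\in\Z$, we have $g_i(\bar x)\notin T_{\bar x}M$ for some $i$.

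Let $x(t)$ be the trajectory of $f_{\bar\alpha}$ with $x(0)=\bar x$. For each polynomial $q$ of degree at most $d$ there is a vector $(q\mathbf e_i,\xi_q)$ tangent to $\Z$ at $(\bar\alpha,\bar x)$. The class of $\xi_q$ in the $c$-dimensional space $\R^n/T_{\bar x}Z_{\bar\alpha}$ depends linearly on $q$. Take an affine function $a$ that is nonconstant along $x(t)$. Since $c\le d$, this class is zero for some nontrivial combination $q$ of $1,a,\dots,a^d$. For this $q$ we may take $\xi_q=0$, and we have $q(x(t))=\mu t^r+O(t^{r+1})$ for some $r\geq0$ and $\mu\ne0$.

There is thus a curve $(\bar\alpha+\eps q\mathbf e_i,x_\eps)$ in $\Z$ with $x_\eps=\bar x+O(\eps^2)$. The trajectory of $f_{\bar\alpha}+\eps qg_i$ from $x_\eps$ stays in $M$ for small times. So its derivative $\xi(t)$ with respect to $\eps$ at $\eps=0$ lies in $T_{x(t)}M$. On the other hand,
\[
\dot\xi=\frac{\partial f_{\bar\alpha}}{\partial x}\,\xi+q\,g_i,\qquad\xi(0)=0,
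\]
so $t^{-r-1}\xi(t)$ tends to $\mu\,g_i(\bar x)/(r+1)$ as $t\to0$. This gives $g_i(\bar x)\in T_{\bar x}M$, a contradiction.
\end{proof}

We can now prove the main result. The empty set is given dimension $-\infty$.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be an analytic system of the form (\ref{sys}), let $b=G\beta\not\equiv0$, and let $d\ge2$. Then for almost every $\alpha\in\F_d$,
\[
\dim N_\alpha\le n-d-1 .
\]
If moreover $d\ge n-1$, then $S_\infty^\alpha=S_\infty\cup E_\alpha$ for almost every $\alpha\in\F_d$.
\end{theorem}

\begin{proof}
If $S_\infty=\R^n$ there is nothing to prove, so let $\Sigma$ be generically accessible. Consider the three subsets of $\F_d\times\R^n$ defined by $x\in S_\infty^\alpha$, by $x\in S_\infty$ and by $x\in E_\alpha$. They are analytic by Proposition \ref{prop:an}(i). The first is invariant by Theorem \ref{thm:rank} applied to $\Sigma_\alpha$. The second is invariant because $f_\alpha$ and $b$ are tangent to the integral manifolds of $C$. The third consists of fixed points of both flows. Hence $\mathcal Y=\{(\alpha,x):x\in N_\alpha\}$ is semianalytic and invariant.

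Take $\alpha$ for which the conclusions of Lemma \ref{lem:sard} and Theorem \ref{thm:generic} hold, and let $x\in N_\alpha$. Near $(\alpha,x)$, the submanifold of Lemma \ref{lem:sard} that contains this point is an invariant family of some codimension $c$. We have $c\neq0$ because $S_\infty^\alpha$ has empty interior. Lemma \ref{lem:family}(b) excludes $1\le c\le d$. So $N_\alpha$ is a finite union of manifolds of dimension at most $n-d-1$.

Each of these manifolds has positive dimension, since $f_\alpha$ and $b$ are tangent to it and have no common zero on it. For $d\ge n-1$ this forces $N_\alpha=\emptyset$, and the last claim follows from (\ref{decomp}).
\end{proof}

When $b$ vanishes only on $S_\infty$ we have $E_\alpha\subset S_\infty$. This gives a global nonlinear form of Heymann's lemma.

\begin{corollary}\label{cor:heymann}
Assume that $b$ has no zeros outside $S_\infty$, and let $d\ge\max(2,n-1)$. Then $S_\infty^\alpha=S_\infty$ for almost every $\alpha\in\F_d$.
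\end{corollary}

For example, let $\Sigma$ be accessible from every point and let $g_1$ have no zeros. Then $u_2,\dots,u_m$ can be replaced by polynomials in $x$ of degree at most $\max(2,n-1)$ so that the system remains accessible from every point with the input $u_1$ alone.

\subsection{Singular points of strong accessibility}

For a generically strongly accessible system one has $S_\infty^*=S_\infty$. This is \cite[Theorem 4.7]{SKB} for polynomial systems, and it holds for analytic systems as well. Indeed, the integral manifold of $C$ through a point outside $S_\infty$ is open, so it meets the dense set where $\dim C_0=n$. By Theorem \ref{thm:rank}, $\dim C_0=n$ on all of it.

\begin{theorem}\label{thm:strong}
Let $\Sigma$ be generically strongly accessible, and let $d\ge2$. Then $S_\infty^{*\alpha}=S_\infty^*\cup E_\alpha\cup N_\alpha$ for every $\alpha\in\F_d$ outside a proper algebraic subset. Consequently, for such systems Theorem \ref{thm:main} and Corollary \ref{cor:heymann} also hold for the singular points of strong accessibility.
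\end{theorem}

\begin{proof}
By Theorem \ref{thm:generic}, $\Sigma_\alpha$ is generically strongly accessible for $\alpha$ outside a proper algebraic subset. Then $S_\infty^{*\alpha}=S_\infty^\alpha$ and $S_\infty^*=S_\infty$, and the claim is (\ref{decomp}).
\end{proof}

\subsection{Singular points with specific rank}

The feedback can also preserve the accessibility distribution inside $S_\infty$. The next result does not require generic accessibility.

\begin{theorem}\label{thm:ranks}
Let $d\ge\max(2,n-1)$. For almost every $\alpha\in\F_d$,
\[
C^\alpha(x)=C(x)\qquad\text{at every }x\text{ with }b(x)\ne0 .
\]
In particular, if $b$ has no zeros, then $\Sigma_\alpha$ and $\Sigma$ have the same maximal integral manifolds, and the same sets $S_\infty^{<l}$ for all $l$.
\end{theorem}

\begin{proof}
For $1\le k\le n-1$, the set $\mathcal Y_k=\{(\alpha,x):\dim C^\alpha(x)=k\}$ is semianalytic and invariant. Take $\bar\alpha$ for which the conclusion of Lemma \ref{lem:sard} holds for all these sets. Let $b(\bar x)\neq0$ and put $k=\dim C^{\bar\alpha}(\bar x)\geq1$. We may assume that $k<n$.

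By the choice of $\bar\alpha$, there is an analytic map $\alpha\mapsto x(\alpha)$ near $\bar\alpha$ with $x(\bar\alpha)=\bar x$ and $(\alpha,x(\alpha))\in\mathcal Y_k$. Among $f_\alpha$, $b$ and their iterated brackets choose $X_1^\alpha,\dots,X_k^\alpha$ whose values at $(\bar\alpha,\bar x)$ span $C^{\bar\alpha}(\bar x)$. For $\alpha$ near $\bar\alpha$ and small $t_1,\dots,t_k$, the points
\[
\big(\alpha,\ \exp(t_1X_1^\alpha)\circ\dots\circ\exp(t_kX_k^\alpha)(x(\alpha))\big)
\]
form an analytic submanifold. Its fibre over $\alpha$ is an open piece of the $k$-dimensional integral manifold of $C^\alpha$ through $x(\alpha)$. It is therefore an invariant family of codimension $n-k\le d$. Lemma \ref{lem:family}(a) gives $C(\bar x)\subset C^{\bar\alpha}(\bar x)$, and the opposite inclusion always holds.
\end{proof}

\section{Polynomial systems}\label{sec:poly}

For polynomial systems the exceptional feedbacks satisfy an algebraic equation.

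\begin{theorem}\label{thm:poly}
If $f$, $G$ and $\beta$ are polynomial, then the conclusions of Theorem \ref{thm:main}, Corollary \ref{cor:heymann} and Theorem \ref{thm:ranks} hold, under their respective assumptions, for every $\alpha\in\F_d$ outside a proper algebraic subset.
\end{theorem}

\begin{proof}
The sets $\{(\alpha,x):\dim C^\alpha(x)<l\}$ are the sets $S_\infty^{<l}$ of a polynomial system on $\F_d\times\R^n$. They are therefore algebraic \cite[Section 4.4]{SKB}, as are the corresponding sets of $\Sigma$. By Proposition \ref{prop:alg}, the set of $\alpha$ for which one of the conclusions fails is semialgebraic. It has measure zero, so it lies in a proper algebraic subset.
\end{proof}

\begin{remark}
In particular, a suitable feedback can be found with integer coefficients. In the situation of Corollary \ref{cor:heymann}, for a generically accessible system, one can draw $\alpha$ at random and verify the result by computing $S_\infty^\alpha$ with the algorithms of \cite{SKB}.
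\end{remark}

The bounds of Section \ref{sec:singular} are attained already by polynomial systems with two inputs.

\begin{theorem}\label{thm:sharp}
Let $n\ge3$ and $1\le d\le n-2$. There is a polynomial system on $\R^n$ with two inputs, strongly accessible from every point and with $g_1$ constant and nonzero, such that the following holds for every $\alpha\in\F_d$.
\begin{enumerate}
\item[(a)] If $b=g_1$, then $\dim N_\alpha\ge n-d-1$.
\item[(b)] For every constant $\beta$, the reduced system has a singular point of accessibility.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $x=(s,y_0,\dots,y_{n-2})$, and fix an odd integer $k>d$. Put $P=\sum_{i=0}^dy_i^ks^i$ and
\begin{equation}\label{sharpsys}
g_1=\partial_s,\qquad g_2=y_0\,\partial_s+\sum_{i=0}^{n-2}s^{i+1}\partial_{y_i},\qquad f=y_1^k\,g_1-P\,g_2 .
\end{equation}
The fields $g_1$ and $\mathrm{ad}_{g_1}^ig_2$, $1\le i\le n-1$, form a triangular matrix with constant nonzero diagonal. So the system is strongly accessible from every point. For $\alpha=(\alpha_1,\alpha_2)$ we have
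\[
f_\alpha=(y_1^k+\alpha_1)\,g_1+(\alpha_2-P)\,g_2 .
\]

(a) Write $\alpha_2=\sum_{i=0}^dc_i(y)s^i$, where $\deg c_i\le d$. Suppose that
\begin{equation}\label{lines}
y_i^k=c_i(y),\qquad0\le i\le d .
\end{equation}
Then $\alpha_2-P$ vanishes on the line $\R\times\{y\}$. Both $f_\alpha$ and $b$ are tangent to this line, so it lies in $S_\infty^\alpha$, which here equals $N_\alpha$.

Fix arbitrary values of $y_{d+1},\dots,y_{n-2}$. Since $k>d$, the continuous map $(y_i)_{i\le d}\mapsto(c_i(y)^{1/k})_{i\le d}$ sends a sufficiently large cube into itself. By Brouwer's theorem, (\ref{lines}) has a solution. Hence the algebraic set (\ref{lines}) has dimension at least $n-2-d$, and $\dim N_\alpha\ge n-1-d$.

(b) If $\beta_2=0$, the lines found in (a) consist of singular points. Let $\beta_2\ne0$. On the set where $s=0$ and $y_0=-\beta_1/\beta_2$ we have $b=0$ and
\[
f_\alpha=\big(y_1^k+\alpha_1+(\alpha_2-y_0^k)\,y_0\big)\,\partial_s .
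\]
With the other variables fixed, the coefficient is a polynomial of odd degree $k$ in $y_1$, so it has a real zero. Thus $E_\alpha\neq\emptyset$.
\end{proof}

The proof of (b) also shows that the term $E_\alpha$ cannot be omitted in Theorem \ref{thm:main}.

\begin{example}
Take $d=n-2$ in (\ref{sharpsys}) and $b=g_1$. By Theorem \ref{thm:sharp}, every feedback of degree at most $n-2$ creates a line of singular points. Now let $\alpha=(0,s^{n-1})$. Then $\alpha_2-P$ is monic in $s$, so every line $\R\times\{y\}$ contains a point where it is nonzero. Near such a point $g_1$ and $g_2$ are combinations of $b$ and $f_\alpha$ with analytic coefficients, so $\dim C^\alpha=n$ there. This dimension is constant along the line. Hence $S_\infty^\alpha=\emptyset$, and the least degree that works for this system is exactly $n-1$.
\end{example}

\section{Conclusion}

We have determined how large the degree of a polynomial feedback must be, in the worst case, to reduce an analytic control-affine system to one prescribed input. Degree $2$ preserves generic accessibility. Degree $d\ge2$ confines the new singular points, apart from common zeros of the two closed-loop vector fields, to codimension at least $d+1$. Degree $\max(2,n-1)$ removes them. None of these numbers depends on the degree of the system, its accessibility index or the number of its inputs.

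The lower bounds were proved for constant $\beta$. We have not determined whether smaller degrees suffice when a state-dependent $\beta$ is designed together with $\alpha$.

\appendix
\section{Appendix}

A subset of $\R^N$ is semianalytic if near every point of $\R^N$ it is a finite union of sets defined by finitely many analytic equations and inequalities. It is semialgebraic if it has one such description on all of $\R^N$ with polynomials. Both classes are closed under finite unions, finite intersections and complements. The dimension of such a set is the largest dimension of an analytic submanifold contained in it.

\begin{proposition}\label{prop:an}
\begin{enumerate}
\item[(i)] \cite{frisch} The ring of germs of analytic functions along a compact cube is Noetherian. Hence the common zero set of any family of analytic functions on $\R^N$ is locally defined by finitely many of them.
\item[(ii)] \cite[Sections 2 and 7]{BM} Let $Y$ be a nonempty semianalytic set of dimension $k$. The points of $Y$ near which $Y$ is not an analytic submanifold of dimension $k$ form a semianalytic set of dimension less than $k$.
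\end{enumerate}
\end{proposition}

\begin{proposition}[\cite{BCR}]\label{prop:alg}
Let $Y\subset\R^N\times\R^n$ be semialgebraic. Its projection to $\R^N$ is semialgebraic, and so is the set of points over which its fibre has a given dimension. A semialgebraic subset of $\R^N$ of measure zero is contained in a proper algebraic subset.
\end{proposition}

\begin{thebibliography}{99}

\bibitem{SKB} M.~A. Sarafrazi, \"U. Kotta, Z. Bartosiewicz, Finite determination of accessibility and geometric structure of singular points for nonlinear systems, arXiv:1908.02905 (2019).

\bibitem{heymann} M. Heymann, Comments on ``On pole assignment in multi-input controllable linear systems'', IEEE Transactions on Automatic Control 13 (1968) 748--749.

\bibitem{hautus} M.~L.~J. Hautus, A simple proof of Heymann's lemma, IEEE Transactions on Automatic Control 22 (1977) 885--886.

\bibitem{TK} J. Tsinias, N. Kalouptsidis, Transforming a controllable multiinput nonlinear system to a single input controllable system by feedback, Systems \& Control Letters 1 (1981) 173--178.

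\bibitem{lobry} C. Lobry, Une propri\'et\'e g\'en\'erique des couples de champs de vecteurs, Czechoslovak Mathematical Journal 22 (1972) 230--237.

\bibitem{CJT} Y. Chitour, F. Jean, E. Tr\'elat, Singular trajectories of control-affine systems, SIAM Journal on Control and Optimization 47 (2008) 1078--1095.

\bibitem{SJ} H.~J. Sussmann, V. Jurdjevic, Controllability of nonlinear systems, Journal of Differential Equations 12 (1972) 95--116.

\bibitem{nagano} T. Nagano, Linear differential systems with singularities and an application to transitive Lie algebras, Journal of the Mathematical Society of Japan 18 (1966) 398--404.

\bibitem{frisch} J. Frisch, Points de platitude d'un morphisme d'espaces analytiques complexes, Inventiones Mathematicae 4 (1967) 118--138.

\bibitem{BM} E. Bierstone, P.~D. Milman, Semianalytic and subanalytic sets, Publications Math\'ematiques de l'IH\'ES 67 (1988) 5--42.

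\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

\end{thebibliography}

\end{document}
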